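\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\LD}{LD}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Universal Second-Order Dynamic Regret on Arbitrary Convex Sets: The Minimax Value and a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study dynamic regret on an arbitrary convex set in $\reals^N$ in terms of the full second-order statistic $\Sigma=\sum_t g_tg_t^\top$ of the subgradients and the path variation $P$ of the comparator, measured in the norm induced by the set. The benchmark is the minimax regret of a learner that is told $\Sigma$ and $P$ in advance. For $P\ge N$, we show that this value is within absolute constants of $\sqrt P\,B(\Sigma)$, where $B$ is given by a convex program over the ellipsoids that enclose the difference set. A single deterministic algorithm, which knows only the decision set, attains this order against all such comparators at once. On centrally symmetric sets, the minimax value is $(1+o(1))\sqrt P\,B(\Sigma)$ as $P/N\to\infty$, and the algorithm attains this constant too. The algorithm learns its metric through log-determinant projections. The threshold is of the right order: for $P\ll N$, there are sets on which every algorithm that is not told $\Sigma$ loses a factor $(N/(1+P))^{1/3}$, up to a logarithm of this ratio. Hence minimax optimality within a constant, on all convex sets, is possible exactly when $1+P=\Omega(N)$.
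\end{abstract}

\section{Introduction}
\subsection{Preliminaries}
In online convex optimization, a learner picks $x_t$ from a convex set $\K\subset\reals^N$, pays $f_t(x_t)$ and observes a subgradient $g_t$. In tracking, filtering and control, the best decision drifts, so the learner is compared with a moving sequence $u_1,\dots,u_T$. The excess loss is the \emph{dynamic regret} \cite{Zinkevich}. Its optimal dependence on the movement of the comparator can be attained without knowing that movement \cite{Ader}.

Gokcesu and Kozat \cite{GK} proved a second-order guarantee of order $\sqrt{(D^2+DP_2)\sum_t\|g_t\|_2^2}$, where $D$ is the Euclidean diameter of $\K$ and $P_2$ is the Euclidean path variation. It is universal, meaning that it holds against all comparators with no prior information. They also gave a matching lower bound and extended both bounds to products of coordinate blocks. Later refinements, such as \cite{JC,ZJCZ}, also measure the subgradients or their differences by norms.

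The lower bound of \cite{GK} aligns every subgradient with a diameter of $\K$. It does not say what is achievable when the data lie in other directions. For example, in regression with correlated features over a polytope, the subgradients may concentrate in directions where the polytope is thin. This information is carried by the matrix $\Sigma_T=\sum_tg_tg_t^\top$, and \cite{GK} compares its guarantee with one bound based on this matrix. Two questions follow. What is the best possible dynamic regret for a given $\K$, $\Sigma_T$ and path variation? Can one algorithm attain it without knowing the last two?

The closest answers concern static regret. Adaptive preconditioning \cite{Duchi,MS,Cutkosky,Jiang} gives bounds that depend on $\Sigma_T$. McMahan and Streeter \cite{MS} compete with the best quadratic regularizer on ellipsoids and with the best diagonal one on boxes. On other sets, their ratio depends on how well these shapes approximate the set. Mirror descent is nearly optimal in general geometries when the set of possible subgradients is known in advance \cite{SST,GSJ}. Foster, Rakhlin and Sridharan \cite{FRS} show that matching the empirical Rademacher complexity is equivalent to a martingale decoupling inequality, whose constant depends on the set. We know of no earlier guarantee, static or dynamic, that is optimal in $\Sigma_T$ within an absolute constant on every convex set.

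\subsection{Contributions}
We measure the path variation $P$ in the norm whose unit ball is $\K-\K$. This equals $P_2/D$ on a Euclidean ball, and it never exceeds the number of switches. Throughout, $M=\lfloor P\rfloor+1$. Let $V(\Sigma,P)$ be the minimax dynamic regret over all algorithms that know $\Sigma$ and $P$, and let
\begin{equation}\label{eq:B}
B(\Sigma)^2=\inf\left\{\tr(H^{-1}\Sigma):\ H\succ0,\ v^\top Hv\le1\text{ for all }v\in\K-\K\right\}.
\end{equation}
All constants below are absolute.

\emph{The minimax value.} For every $\K$, every $\Sigma$ and every $P\ge N$, we have $V(\Sigma,P)=\Theta(\sqrt P\,B(\Sigma))$. If $\K$ is centrally symmetric, then
\[
V(\Sigma,P)=(1+o(1))\sqrt P\,B(\Sigma)\qquad\text{as }P/N\to\infty,
\]
uniformly in $N$, $\K$ and $\Sigma$. If $P$ counts switches, symmetry is not needed.

\emph{A universal algorithm.} One algorithm, knowing only $\K$, has regret $O(\sqrt{1+N/M})\,V(\Sigma_T,P)$ for all horizons, losses and comparators. It needs no Lipschitz bound, and it attains the leading constant above.

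\emph{A sharp threshold.} On some sets, every algorithm that does not know $\Sigma_T$ exceeds $V(\Sigma_T,P)$ by a factor $\Omega\big((N/M)^{1/3}/\log(2+N/M)\big)$. So a constant factor is achievable on all convex sets if and only if $M=\Omega(N)$. Below this threshold, we do not determine the exponent, which lies between $1/3$ and $1/2$.

Several ingredients are borrowed. The quantity $\sqrt2B$ is the post-hoc bound of \cite{MS}, and $B$ is a 2-summing norm. Rank-one metric updates come from the online Newton step \cite{HAK}, log-determinant projections from metric learning \cite{ITML}, and the recursive mixture from \cite{GK}. The main new steps are Lemmas \ref{lem:metric} and \ref{lem:few} and the construction in Theorem \ref{thm:impossible}.

\subsection{Organization}
Section \ref{sec:problem} defines the problem. Section \ref{sec:base} gives the base algorithm and the lower bounds on $V$. Section \ref{sec:universal} removes all prior knowledge. Section \ref{sec:threshold} shows that the threshold is necessary, and Section \ref{sec:conclusion} concludes. The longer proofs are in the appendix.

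\section{Problem Description}\label{sec:problem}
The set $\K\subset\reals^N$ is compact and convex, with nonempty interior. Let $\|\cdot\|_\K$ be the norm with unit ball $\K-\K$. Its dual norm is the width
\[
\|g\|_*=\max_{x,y\in\K}g^\top(x-y).
\]
We write $\|v\|_H^2=v^\top Hv$. Logarithms are natural, and $c,C$ denote positive absolute constants that may change between occurrences.

An algorithm chooses $x_t\in\K$ as a function of $g_1,\dots,g_{t-1}$, where $g_t\in\partial f_t(x_t)$. For a comparator $u=(u_1,\dots,u_T)\in\K^T$, let
\[
R_T(u)=\sum_{t=1}^Tg_t^\top(x_t-u_t),\qquad P(u)=\sum_{t=1}^{T-1}\|u_{t+1}-u_t\|_\K,\qquad \Sigma_T=\sum_{t=1}^Tg_tg_t^\top .
\]
By convexity, $R_T(u)$ bounds the dynamic regret $\sum_t(f_t(x_t)-f_t(u_t))$, with equality for linear losses. Our lower bounds use linear losses. They extend to the expected regret of randomized algorithms, by replacing each decision with its mean.

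The minimax value is
\[
V(\Sigma,P)=\inf_{\text{algorithms}}\ \sup\left\{R_T(u):\ T\ge1,\ \Sigma_T\preceq\Sigma,\ P(u)\le P\right\},
\]
where the algorithm may depend on $\K$, $\Sigma$ and $P$. Any valid guarantee $R_T(u)\le\varphi(\Sigma_T,P)$, with $\varphi$ nondecreasing in its first argument, satisfies $\varphi\ge V$.

We use the compact convex set of metrics
\[
\HH=\{H\succeq0:\ v^\top Hv\le1\text{ for all }v\in\K-\K\}.
\]
Let $J$ maximize the determinant over $\HH$, so that $J$ describes the minimum-volume ellipsoid containing $\K-\K$. First-order optimality gives
\begin{equation}\label{eq:john}
\tr(J^{-1}H)\le N\qquad\text{for all }H\in\HH.
\end{equation}
For $s>0$, define
\[
\HH_s=\left\{\frac{NJ+sH}{N+s}:H\in\HH\right\},\qquad B_s(\Sigma)^2=\min_{U\in\HH_s}\tr(U^{-1}\Sigma).
\]
The sets $\HH_s\subset\HH$ grow with $s$, so $B_s$ is nonincreasing in $s$. Every positive definite $H\in\HH$ satisfies $\|v\|_H\le\|v\|_\K$ and $\|g\|_*^2\le g^\top H^{-1}g$. Hence
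\begin{equation}\label{eq:chain}
\sum_{t=1}^T\|g_t\|_*^2\le B(\Sigma_T)^2\le B_s(\Sigma_T)^2\le\left(1+\frac Ns\right)B(\Sigma_T)^2 .
\end{equation}

\section{Online Subgradient Descent with a Projected Metric}\label{sec:base}
A metric that only accumulates outer products becomes large, and each move of the comparator then becomes expensive. Restarting the metric discards what has been learned. Algorithm \ref{alg} instead projects the metric back onto $\HH$, using the divergence
\[
\LD(U\|H)=\tr(H^{-1}U)-\log\det(H^{-1}U)-N\ \ge0 .
\]

\begin{algorithm}[h]
\caption{Subgradient Descent with a Projected Metric}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_1\in\K$, learning rates $\eta,\kappa>0$.
\STATE $H_0=J$.
\FOR{$t=1,2,\dots$}
\STATE Play $x_t$ and observe $g_t$.
\STATE $Q_t=H_{t-1}+\kappa g_tg_t^\top$.
\STATE $x_{t+1}=\argmin_{x\in\K}\|x-(x_t-\eta Q_t^{-1}g_t)\|_{Q_t}$.
\STATE $H_t=\argmin_{H\in\HH,\,H\succ0}\LD(H\|Q_t)$.
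\ENDFOR
\end{algorithmic}
\end{algorithm}

The next lemma says that the projection only shrinks the metric, and that the learned metrics compete with every fixed one.

\begin{lemma}\label{lem:metric}
We have $H_t\preceq Q_t$ for all $t$. Let $\Lambda_T=\sum_{t\le T}\log(1+\kappa g_t^\top H_{t-1}^{-1}g_t)$. For every $s>0$ and $U\in\HH_s$,
\[
\Lambda_T+\LD(U\|H_T)\le\kappa\tr(U^{-1}\Sigma_T)+s .
\]
\end{lemma}

\begin{theorem}\label{thm:base}
For every $s>0$ and every comparator with $P(u)\le P$, Algorithm \ref{alg} satisfies
\[
R_T(u)\le\frac{1+2P+\kappa B(\Sigma_T)^2}{2\eta}+\frac\eta2\left(B_s(\Sigma_T)^2+\frac s\kappa\right).
\]
If $\K$ is centrally symmetric, the first numerator may be replaced by $P+2N+2\kappa B(\Sigma_T)^2$.
\end{theorem}

\subsection{Choice of the Learning Rates}
\begin{corollary}\label{cor:tuned}
Let $m\ge P(u)+1$ and let $b>0$ satisfy $b\ge B_m(\Sigma_T)$. With $\kappa=m/b^2$ and $\eta=\sqrt m/b$, we have $R_T(u)\le\frac52\sqrt m\,b$.
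\end{corollary}
\begin{proof}
Take $s=m$ in Theorem \ref{thm:base}. The first numerator is at most $3m$, and the second parenthesis is at most $2b^2$.
\end{proof}

\subsection{Minimax Lower Bounds for Every Set and Every Matrix}
An adversary with the budget $\Sigma$ can divide it among several directions and use them one after another. For integers $k\ge1$, let
\[
\Phi_k(\Sigma)=\max\Big\{\sum_{j=1}^k\|h_j\|_*:\ \sum_{j=1}^kh_jh_j^\top\preceq\Sigma\Big\},\qquad\Phi_0=0.
\]
The following lemma relates this quantity to the metrics. Its second part is a relative of Tomczak-Jaegermann's theorem that $N$ vectors suffice to approximate a 2-summing norm \cite{TJ}. Its first part also places the metric in $\HH_k$, where Algorithm \ref{alg} can learn it at a cost of $k$.

\begin{lemma}\label{lem:few}
For every $\Sigma\succeq0$ and every integer $k\ge1$,
\[
\text{(i)}\ \ \Phi_k(\Sigma)\ge\frac{k}{2\sqrt{N+k}}\,B_k(\Sigma),\qquad\qquad
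\text{(ii)}\ \ \Phi_k(\Sigma)^2\ge B(\Sigma)^2\sum_{j=0}^{k-1}\frac{2j+1}{2j+N}.
\]
\end{lemma}

\begin{theorem}\label{thm:lower}
For every $\K$, $\Sigma\succeq0$ and $P\ge0$,
\begin{equation}\label{eq:lower}
V(\Sigma,P)\ge\frac{M}{4\sqrt{N+M}}\,B_M(\Sigma).
\end{equation}
Moreover, $V(\Sigma,P)\ge(1-o(1))\sqrt P\,B(\Sigma)$ as $P/N\to\infty$, uniformly in $N$, $\K$ and $\Sigma$.
\end{theorem}

\section{Universal Regret for Unknown Path Variations and Subgradients}\label{sec:universal}
We now remove the knowledge of $m$ and $b$ from Corollary \ref{cor:tuned}, in a way that preserves the leading constant of Theorem \ref{thm:base}.

\subsection{Recursive Mixture}
A \emph{mixer} receives two decisions $y_t,y_t'\in\K$ and outputs $(1-p_t)y_t+p_ty_t'$. With $c_t=g_t^\top(y_t'-y_t)$, it sets $p_{t+1}$ to the projection of $p_t-\beta_tc_t$ onto $[0,1]$, where $\beta_t=(2\sum_{\tau\le t}c_\tau^2)^{-1/2}$. It does not move while this sum is zero.

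\begin{lemma}\label{lem:mix}
Let $\Sigma$ be the sum of $g_tg_t^\top$ over the rounds that a mixer has seen. On any interval of these rounds, its linearized loss exceeds that of either input by at most $\sqrt2B(\Sigma)$.
\end{lemma}
\begin{proof}
For $p\in\{0,1\}$,
\[
c_t(p_t-p)\le\frac{(p_t-p)^2-(p_{t+1}-p)^2}{2\beta_t}+\frac{\beta_t}2c_t^2 .
\]
Let $G^2=\sum_tc_t^2$. Since $\beta_t$ is nonincreasing, each of the two terms sums to at most $G/\sqrt2$ over any interval. Finally, $|c_t|\le\|g_t\|_*$, so $G\le B(\Sigma)$ by \eqref{eq:chain}.
\end{proof}

The \emph{recursive mixture} of a list mixes its first element with the recursive mixture of the remaining elements. A list of one element outputs that element. The output is thus at most $j$ mixers away from the $j$th element.

\subsection{The Universal Algorithm}
For $k\ge1$, agent $k$ uses $m=2^k$ and joins the list of agents at round $2^{k-1}$, at an arbitrary point of $\K$. The algorithm plays the recursive mixture of the agents that have joined.

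After seeing $g_t$, agent $k$ computes the least $b\in\{2^j:j\in\mathbb Z\}$ with $b\ge B_m(\Sigma_t)$. Rounds with $\Sigma_t=0$ incur no regret and are ignored. An \emph{epoch} of the agent is a maximal interval of its rounds with the same $b$. In the first round $t$ of an epoch, the agent starts $k^2+1$ copies of Algorithm \ref{alg} from its current decision, with
\[
\kappa=\frac m{b^2},\qquad\eta_i=2^{i/k}\frac{\sqrt m}b,\qquad i=0,\dots,k^2,
\]
and gives them $g_t$ as their first subgradient. During the epoch, it outputs a new recursive mixture of these copies.

Let $\gamma=1$ if $\K$ is centrally symmetric, and $\gamma=2$ otherwise.

\begin{theorem}\label{thm:universal}
For every $T$, every loss sequence, every $P\ge0$ and every comparator with $P(u)\le P$, the universal algorithm satisfies
\begin{equation}\label{eq:u1}
R_T(u)\le C\sqrt M\,B_M(\Sigma_T).
\end{equation}
If $P\ge N$, it also satisfies
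\begin{equation}\label{eq:u2}
R_T(u)\le\left(1+C\Big(\frac NP\Big)^{1/4}+\frac C{\log(2P)}\right)\sqrt{\gamma P}\,B(\Sigma_T).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:main}
On every $\K$, whenever $P(u)\le P$, the universal algorithm satisfies
\[
R_T(u)\le C\sqrt{1+N/M}\;V(\Sigma_T,P).
\]
For $P\ge N$, we have $\frac16\sqrt P\,B(\Sigma)\le V(\Sigma,P)\le C\sqrt P\,B(\Sigma)$. If $\K$ is centrally symmetric and $P/N\to\infty$, then, uniformly,
\[
V(\Sigma,P)=(1+o(1))\sqrt P\,B(\Sigma)\qquad\text{and}\qquad R_T(u)\le(1+o(1))V(\Sigma_T,P).
\]
\end{corollary}
\begin{proof}
The first claim follows from \eqref{eq:lower} and \eqref{eq:u1}. Since $B$ is nondecreasing in $\Sigma$, \eqref{eq:u2} is also an upper bound on $V$. The other claims follow from this, Theorem \ref{thm:lower} and $B_M\ge B$.
\end{proof}

\begin{remark}[Switching comparators]
Suppose instead that $P$ bounds the number of switches. Then the quantity $\Xi$ in the proof of Theorem \ref{thm:base} is at most $P$, so \eqref{eq:u2} holds with $\gamma=1$. All of our lower bounds use comparators with at most $P$ switches. The minimax switching regret is therefore $(1+o(1))\sqrt P\,B(\Sigma)$ on every convex set, and the same algorithm attains it.
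\end{remark}

\begin{remark}[Computation]
The copies within an agent share their metric. Round $t$ thus needs $O(\log^3(2t))$ projections onto $\K$ and $O(\log(2t))$ convex programs over $\HH$. These programs have polynomial size for ellipsoids and for polytopes given by their vertices. In general, testing membership in $\HH$ means maximizing a convex quadratic over $\K-\K$, and we do not claim polynomial time for every set.
\end{remark}

\section{Necessity of the Threshold}\label{sec:threshold}
When $P\ll N$, a learner that knows $\Sigma$ may do much better than $\sqrt M\,B(\Sigma)$.

\begin{lemma}\label{lem:l1}
Let $\K=-\K$, and let $\Sigma=FF^\top$, where $F$ has $Mn$ columns for an integer $n\ge1$. If $\|F^\top x\|_1\le1$ for all $x\in\K$, then $V(\Sigma,P)\le10M\log(1+n)$.
\end{lemma}

For example, take the $\ell_1$ ball with $\Sigma=I$ and $N=Mn$. Then \eqref{eq:chain} gives $\sqrt M\,B(\Sigma)\ge2M\sqrt n$, so the formula of Corollary \ref{cor:main} fails for $P\ll N$. The next theorem shows that on suitable sets, no algorithm can attain $V$ in this range without knowing $\Sigma$.

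\begin{theorem}\label{thm:impossible}
Suppose that $n=\big\lfloor\lfloor N/M\rfloor^{1/3}/22\big\rfloor\ge1$. There is a centrally symmetric $\K\subset\reals^N$ with the following property. For every algorithm, even one that knows $P$, there are linear losses and a comparator with $P(u)\le P$ such that
\[
R_T(u)\ge\frac{n}{160\log(1+n)}\,V(\Sigma_T,P)>0 .
\]
\end{theorem}

The adversary walks down a binary tree of nearly orthogonal directions. At each node, it sends many small subgradients, which add little to $\Sigma_T$. A learner that ignores them falls behind the comparator. A learner that follows them receives one large subgradient of the opposite sign. Each leaf of the tree defines a decision that is affected by at most one of the large subgradients, up to a small error. The final $\Sigma_T$ would therefore have been easy to handle, had it been known.

Define the \emph{price of universality}
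\[
\rho(N,P)=\sup_{\K\subset\reals^N}\ \inf_{\text{algorithms}}\ \sup\left\{\frac{R_T(u)}{V(\Sigma_T,P)}:\ T\ge1,\ \Sigma_T\ne0,\ P(u)\le P\right\}.
\]

\begin{corollary}
For all $N\ge1$ and $P\ge0$,
\[
c\,\frac{(N/M)^{1/3}}{\log(2+N/M)}\le\rho(N,P)\le C\sqrt{1+N/M}.
\]
In particular, $\rho$ is bounded along a sequence of pairs $(N,P)$ if and only if $N/(1+P)$ is bounded.
\end{corollary}
\begin{proof}
Use Corollary \ref{cor:main} and Theorem \ref{thm:impossible}. When $n=0$, use $\rho\ge1$, which follows from the definition of $V$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Once the comparator may cross the decision set about $N$ times, the second-order minimax dynamic regret is of order $\sqrt P\,B(\Sigma)$ on every convex set. One algorithm attains it with no prior information, and with the exact leading constant on symmetric sets. For slower comparators, no algorithm has such a guarantee on all sets. Two questions remain open. The first is the exponent of the price below the threshold, which lies in $[1/3,1/2]$. The second is the leading constant for path variation on non-symmetric sets, which lies in $[1,\sqrt2]$.

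\appendix

\subsection*{Proof of Lemma \ref{lem:metric}}
\emph{The projection.} Let $\Gamma=H_t^{-1}-Q_t^{-1}$. First-order optimality of $H_t$ gives $\tr(\Gamma(H_t-H))\ge0$ for all $H\in\HH$. For any vector $w$ and small $\epsilon>0$, the matrix $H_t-\epsilon ww^\top$ lies in $\HH$. Hence $w^\top\Gamma w\ge0$, which proves $H_t\preceq Q_t$. Expanding the definitions also gives
\begin{equation}\label{eq:pyth}
\LD(U\|Q_t)-\LD(U\|H_t)=\LD(H_t\|Q_t)+\tr(\Gamma(H_t-U))\ge0 .
\end{equation}

\emph{The rank-one update.} Rounds with $g_t=0$ change nothing. Otherwise, write $g=g_t$, $H=H_{t-1}$, $a=\kappa g^\top H^{-1}g$ and $r=\kappa g^\top U^{-1}g$. The Sherman--Morrison formula and the Cauchy--Schwarz inequality give
\[
\LD(U\|Q_t)-\LD(U\|H)=\log(1+a)-\frac{\kappa g^\top H^{-1}UH^{-1}g}{1+a}\le\log(1+a)-\frac{a^2}{r(1+a)} .
\]
Moreover,
\[
r+\frac{a^2}{r(1+a)}\ge\frac{2a}{\sqrt{1+a}}\ge2\log(1+a).
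\]
Together with \eqref{eq:pyth}, these yield
\[
\LD(U\|H_t)-\LD(U\|H_{t-1})\le r-\log(1+a).
\]
Summing over $t$ gives $\Lambda_T+\LD(U\|H_T)\le\kappa\tr(U^{-1}\Sigma_T)+\LD(U\|J)$. Finally, \eqref{eq:john} and $U\succeq\frac N{N+s}J$ imply
\begin{equation}\label{eq:vol}
\LD(U\|J)\le\log\frac{\det J}{\det U}\le N\log\Big(1+\frac sN\Big)\le s .
\end{equation}

\subsection*{Proof of Theorem \ref{thm:base}}
Projection onto $\K$ is nonexpansive in $\|\cdot\|_{Q_t}$, so
\[
2\eta\,g_t^\top(x_t-u_t)\le\|x_t-u_t\|_{Q_t}^2-\|x_{t+1}-u_t\|_{Q_t}^2+\eta^2g_t^\top Q_t^{-1}g_t .
\]
The first squared norm is at most $\|x_t-u_t\|_{H_{t-1}}^2+\kappa\|g_t\|_*^2$. The second is at least $\|x_{t+1}-u_t\|_{H_t}^2$, by Lemma \ref{lem:metric}. With $a$ as above, $\kappa g_t^\top Q_t^{-1}g_t=a/(1+a)\le\log(1+a)$. Summing and using \eqref{eq:chain}, we obtain
\[
2\eta R_T(u)\le1+\Xi+\kappa B(\Sigma_T)^2+\frac{\eta^2}\kappa\Lambda_T,
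\]
where
\[
\Xi=\sum_{t=1}^{T-1}\left(\|x_{t+1}-u_{t+1}\|_{H_t}^2-\|x_{t+1}-u_t\|_{H_t}^2\right).
\]
Lemma \ref{lem:metric} gives $\Lambda_T/\kappa\le B_s(\Sigma_T)^2+s/\kappa$. Since $H_t\in\HH$, both norms in each term of $\Xi$ are at most $1$. Each term is therefore at most $\min\{1,2\|u_{t+1}-u_t\|_\K\}$. Thus $\Xi\le2P$, which proves the first claim.

Now let $\K$ be centrally symmetric, and translate it so that $\K=-\K$. Then $\|x\|_H\le1/2$ for $x\in\K$ and $H\in\HH$. The $t$th term of $\Xi$ equals
\[
-2x_{t+1}^\top H_t(u_{t+1}-u_t)+\|u_{t+1}\|_{H_t}^2-\|u_t\|_{H_t}^2,
\]
and its first part is at most $\|u_{t+1}-u_t\|_\K$.

Let $\delta_t=\log(\det Q_t/\det H_t)\ge0$. The eigenvalues of $Q_t^{-1}H_t$ lie in $(0,1]$ and have product $e^{-\delta_t}$. So $H_t\succeq e^{-\delta_t}Q_t\succeq(1-\delta_t)H_{t-1}$, and $\|u_t\|_{H_{t-1}}^2-\|u_t\|_{H_t}^2\le\delta_t/4$. Regrouping gives
\[
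\Xi\le P+\frac14+\frac14\sum_{t=1}^T\delta_t,\qquad\text{where}\qquad\sum_{t=1}^T\delta_t=\Lambda_T+\log\frac{\det J}{\det H_T}.
\]
Choose $U\in\HH_N$ with $\tr(U^{-1}\Sigma_T)\le2B(\Sigma_T)^2$, as \eqref{eq:chain} allows. Applying $2\log z\le z$ to the eigenvalues of $H_T^{-1}U$ gives $\log(\det U/\det H_T)\le\LD(U\|H_T)+N$. By \eqref{eq:vol} and Lemma \ref{lem:metric},
\[
\sum_{t=1}^T\delta_t\le\Lambda_T+\LD(U\|H_T)+2N\le2\kappa B(\Sigma_T)^2+3N.
\]
Hence $1+\Xi+\kappa B(\Sigma_T)^2\le P+2N+2\kappa B(\Sigma_T)^2$.

\subsection*{Proof of Lemma \ref{lem:few}}
Writing $h_j=\Sigma^{1/2}e_j$ with $\sum_je_je_j^\top\preceq I$ shows that $\Phi_k$ is continuous in $\Sigma$. Since $B$ and $B_k$ are nondecreasing in $\Sigma$, it suffices to treat $\Sigma\succ0$. All three quantities are invariant under the change of coordinates $x\mapsto Ax$, $g\mapsto A^{-\top}g$. So we assume $\Sigma=I$. By duality of the operator and trace norms, $\Phi_j$ is then the largest trace norm of an $N\times j$ matrix with columns in $\K-\K$.

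\emph{A metric from a maximizer.} Fix $j\ge0$, let $Y$ be such a maximizer, and put $Z=(YY^\top)^{1/2}$, with $Z=0$ if $j=0$. Then $\tr Z=\Phi_j$, and $Z$ has rank at most $j$. The singular value decomposition gives an $N\times j$ matrix $O$ with $OO^\top\preceq I$ and $YO^\top=Z$. For $w\in\reals^N$, let
\[
E=I-\frac{2ww^\top}{1+\|w\|_2^2},\qquad h=\frac{2w}{1+\|w\|_2^2}.
\]
A direct computation gives $E^2+hh^\top=I$, so the matrix $[\,EO\ \ h\,]$ has operator norm at most $1$. Pairing it with $[\,Y\ \ v\,]$, for any $v\in\K-\K$, gives
\[
\Phi_{j+1}\ge\tr(ZE)+h^\top v=\Phi_j+\frac{2w^\top v-2w^\top Zw}{1+\|w\|_2^2}.
\]
Let $a_j=\Phi_{j+1}-\Phi_j$, and take any $a>0$ with $a\ge a_j$. Then $2w^\top v-w^\top(2Z+aI)w\le a$ for all $w$. Maximizing over $w$ gives $v^\top(2Z+aI)^{-1}v\le a$, that is,
\begin{equation}\label{eq:H}
H:=a^{-1}(2Z+aI)^{-1}\in\HH .
\end{equation}
Also, deleting the smallest summand from the maximum that defines $\Phi_{j+1}$ shows that
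\begin{equation}\label{eq:inc}
a_j\le\frac{\Phi_{j+1}}{j+1},\qquad\text{or equivalently}\qquad ja_j\le\Phi_j .
\end{equation}

\emph{Part (i).} Take $j=k-1$ and $a=\Phi_k/k$, as \eqref{eq:inc} allows. Let $\Pi$ be the orthogonal projector onto the kernel of $Z$. Since $a^{-2}\Pi\preceq H$, we have $a^{-2}\Pi\in\HH$, and \eqref{eq:john} gives $\tr(J^{-1}\Pi)\le Na^2$. On the complementary subspace,
\[
\tr(H^{-1}(I-\Pi))\le a(2\Phi_{k-1}+ak)\le3ka^2.
\]
The matrix $U=(NJ+kH)/(N+k)\in\HH_k$ satisfies both $U^{-1}\preceq\frac{N+k}NJ^{-1}$ and $U^{-1}\preceq\frac{N+k}kH^{-1}$. Therefore
\[
B_k^2\le\tr(U^{-1}\Pi)+\tr(U^{-1}(I-\Pi))\le4(N+k)a^2,
\]
which is (i).

\emph{Part (ii).} Letting $a$ decrease to $a_j$ in \eqref{eq:H} gives
\[
B^2\le2a_j\Phi_j+Na_j^2=\Phi_{j+1}^2-\Phi_j^2+(N-1)a_j^2 .
\]
By \eqref{eq:inc}, $(2j+1)a_j^2\le\Phi_{j+1}^2-\Phi_j^2$. Hence $\Phi_{j+1}^2-\Phi_j^2\ge\frac{2j+1}{2j+N}B^2$. Summing over $j<k$ proves (ii).

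\subsection*{Proof of Theorem \ref{thm:lower}}
The algorithm is deterministic, so we may choose $g_t$ after seeing $x_t$. In both constructions, $u_t$ minimizes $g_t^\top x$ over $\K$, with one minimizer fixed for each direction. The regret of every round is then nonnegative.

Let $h_1,\dots,h_M$ attain $\Phi_M(\Sigma)$. The regrets of round $t$ under $g_t=h_t$ and under $g_t=-h_t$ add up to $\|h_t\|_*$. Choosing the worse sign for $M$ rounds gives regret at least $\Phi_M(\Sigma)/2$, with at most $M-1\le P$ switches. Lemma \ref{lem:few}(i) then gives \eqref{eq:lower}.

For the second claim, fix an integer $n\ge2$. A \emph{trap along $h$} is the following sequence of rounds. If $h^\top x_t\ge\max_{x\in\K}h^\top x-\|h\|_*/n$, or if $n^3$ rounds of the trap have passed, send $g_t=h$ and end the trap. Otherwise, send $g_t=-h/n^2$.

If the trap ends for the first reason, its last round has regret at least $(1-1/n)\|h\|_*$. If not, each of its first $n^3$ rounds has regret at least $\|h\|_*/n^3$. So a trap costs at least $(1-1/n)\|h\|_*$, and it adds at most $(1+1/n)hh^\top$ to $\Sigma_T$.

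Let $k,p\ge1$ be integers with $k(p+1)\le P$, and let $h_1,\dots,h_k$ attain $\Phi_k(\Sigma)$. For each $j$ in turn, run $p$ traps, alternately along $h_j/\sqrt p$ and $-h_j/\sqrt p$. The last subgradient of one such trap has the same direction as the small subgradients of the next. So the comparator switches at most once per trap and once per change of $j$, which is fewer than $k(p+1)$ times in total. Scaling all subgradients by $(1+1/n)^{-1/2}$ ensures $\Sigma_T\preceq\Sigma$. Letting $n\to\infty$ gives
\[
V(\Sigma,P)\ge\sqrt p\,\Phi_k(\Sigma).
\]

Take $k=\lfloor\sqrt{NP}\rfloor$ and $p=\lfloor P/k\rfloor-1$. As $P/N\to\infty$, we have $kp/P\to1$ and $k/N\to\infty$. In Lemma \ref{lem:few}(ii), every term with $j\ge\sqrt{kN}$ is at least $1-\sqrt{N/k}$. Hence $\Phi_k^2\ge(1-o(1))kB^2$, and the claim follows.

\subsection*{Proof of Theorem \ref{thm:universal}}
We may assume $\Sigma_T\ne0$. Write $B=B(\Sigma_T)$ and $B_m=B_m(\Sigma_T)$, and fix an agent $k$, with $m=2^k$.

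Fewer than $m$ rounds pass before the agent joins. Their regret is at most $\sqrt m\,B$, by the Cauchy--Schwarz inequality and \eqref{eq:chain}. On the remaining rounds, the algorithm loses at most $\sqrt2kB$ relative to the agent, by Lemma \ref{lem:mix}.

For an epoch $e$ of the agent, let $b_e$ be its value of $b$, let $\Sigma^e$ be its sum of outer products, and let $P_e$ be the path variation of $u$ within it. The $b_e$ are distinct powers of two below $2B_m$. Also, $B(\cdot)^2$ is an infimum of linear functions, so it is superadditive. Thus
\begin{equation}\label{eq:epochs}
B(\Sigma^e)\le B_m(\Sigma^e)\le b_e,\qquad\sum_eb_e\le4B_m,\qquad\sum_eB(\Sigma^e)^2\le B^2,\qquad\sum_eP_e\le P .
\end{equation}
Let $R_{e,i}$ be the regret of copy $i$ in epoch $e$. In that epoch, the agent loses at most $\sqrt2k^2b_e$ relative to any copy. Since $k^2\le C\sqrt m$, we conclude that
\begin{equation}\label{eq:master}
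R_T(u)\le C\sqrt m\,B_m+\sum_e\min_iR_{e,i}.
\end{equation}

\emph{Proof of \eqref{eq:u1}.} Choose $k$ so that $M<m\le2M$. Then $m\ge P+1$, and Corollary \ref{cor:tuned} gives $R_{e,0}\le\frac52\sqrt m\,b_e$. The claim follows from \eqref{eq:epochs}, \eqref{eq:master} and $B_m\le B_M$.

\emph{Proof of \eqref{eq:u2}.} Choose $k$ so that $4\sqrt{NP}\le m<8\sqrt{NP}$. Then $m\ge4N$, so \eqref{eq:chain} gives $b_e\le2B_m\le\sqrt5B$. Let $\eta^*=\sqrt{\gamma P}/B$. Since $\eta^*b_e\le\sqrt{10P}\le m$, the largest rate $m^{3/2}/b_e$ of each epoch is at least $\eta^*$. In epoch $e$, let $i$ be the least index with $\eta_i\ge\eta^*$. Then
\[
\max\Big\{\eta^*,\frac{\sqrt m}{b_e}\Big\}\le\eta_i\le2^{1/k}\eta^*+\frac{\sqrt m}{b_e}.
\]
Apply Theorem \ref{thm:base} with $s=\sqrt{Nm}$. The first numerator is at most $\gamma P_e+2N+2m$. By \eqref{eq:chain}, the second parenthesis is at most
\[
W_e:=B(\Sigma^e)^2+2\sqrt{N/m}\;b_e^2\le2b_e^2 .
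\]
Consequently,
\[
R_{e,i}\le\frac{\gamma P_e}{2\eta^*}+2^{1/k}\frac{\eta^*}2W_e+3\sqrt m\,b_e .
\]
By \eqref{eq:epochs}, $\sum_eW_e\le(1+C\sqrt{N/m})B^2$. Substituting into \eqref{eq:master} gives
\[
R_T(u)\le\left(1+\frac Ck+C\sqrt{\frac Nm}+C\sqrt{\frac mP}\right)\sqrt{\gamma P}\,B .
\]
Both square roots in the parenthesis are $O((N/P)^{1/4})$, and $k\ge\log_2(4\sqrt P)$. This proves \eqref{eq:u2}.

\subsection*{Proof of Lemma \ref{lem:l1}}
We combine the multiplicative update of \cite{Prod} with the projection method of \cite{HW}. If $\Sigma_T\preceq FF^\top$, then $g_t=Fc_t$ with $c_t=F^+g_t$, where $F^+$ is the pseudoinverse, and $\sum_tc_tc_t^\top\preceq I$. Put $\ell_t=\frac12(c_t,-c_t)\in\reals^{2Mn}$, so that $\sum_t\ell_{t,i}^2\le1/4$ for every $i$. Define the compact convex set
\[
\mathcal W=\left\{(p^+,p^-)+\tfrac1n\mathbf 1:\ p^\pm\ge0,\ \ \|p^+\|_1+\|p^-\|_1\le1,\ \ p^+-p^-\in F^\top\K\right\}.
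\]
We say that $w\in\mathcal W$ \emph{represents} $x\in\K$ if $p^+-p^-=F^\top x$. In that case $g_t^\top x=2\ell_t^\top w$.

Let $\KL(q\|w)=\sum_i(q_i\log(q_i/w_i)-q_i+w_i)$. Start from $w_1=\frac1n\mathbf 1$, and in round $t$ play a point represented by $w_t$. Let $w_{t+1}$ minimize $\KL(\cdot\|\tilde w)$ over $\mathcal W$, where $\tilde w_i=w_{t,i}(1-\ell_{t,i})$. The Pythagorean inequality for $\KL$, and $-\log(1-z)\le z+z^2$ for $|z|\le1/2$, give
\begin{equation}\label{eq:prod}
\ell_t^\top(w_t-q)\le\KL(q\|w_t)-\KL(q\|w_{t+1})+\sum_iq_i\ell_{t,i}^2\qquad\text{for all }q\in\mathcal W.
\end{equation}

Represent $u_t$ by the point $q_t\in\mathcal W$ built from the positive and negative parts of $F^\top u_t$, and set $q_0=w_1$. Since $\K-\K=2\K$,
\[
L:=\sum_{t=1}^T\|q_t-q_{t-1}\|_1\le1+2P\le3M.
\]
All coordinates in $\mathcal W$ lie in $[1/n,1+1/n]$. So $\KL(\cdot\|w_t)$ is $\log(1+n)$-Lipschitz on $\mathcal W$ in the $\ell_1$ norm. With $q=q_t$, the divergences in \eqref{eq:prod} therefore sum to at most $L\log(1+n)$. The last terms sum to at most $\frac14\sum_i\max_tq_{t,i}\le\frac14(2M+L)$. Hence
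\[
R_T(u)\le6M\log(1+n)+\tfrac52M\le10M\log(1+n).
\]

\subsection*{Proof of Theorem \ref{thm:impossible}}
\emph{The set.} Let $d=\lfloor N/M\rfloor$, so that $d\ge(22n)^3$. Consider a complete binary tree with $2^n$ leaves. For a leaf $\omega$, let $A(\omega)$ be the set of its $n$ ancestors. Let $L(\omega)\subset A(\omega)$ contain the ancestors at which the path to $\omega$ turns left. Give each internal node $v$ an independent vector $a_v\sim\mathcal N(0,I_d/d)$.

We use the following bound \cite[Theorem II.13]{DS}. If a $d\times r$ matrix with $r\le d$ has independent $\mathcal N(0,1/d)$ entries, then with probability at least $1-2e^{-\tau^2/2}$, all of its singular values are within $(\sqrt r+\tau)/\sqrt d$ of $1$.

Apply this with $\tau=\sqrt{8n}$ to the at most $2n$ vectors indexed by $A(\omega)\cup A(\omega')$, for every pair of leaves. Since $4^n\cdot2e^{-4n}<1$, we can fix vectors for which all of these events hold. Each corresponding Gram matrix is then within $3\sqrt{18n/d}\le1/(8n)$ of the identity in operator norm. Put $z_\omega=\sum_{v\in L(\omega)}a_v$. Applying the Gram matrix to the indicator of $L(\omega')$, and using the Cauchy--Schwarz inequality, gives
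\begin{equation}\label{eq:tree}
\sum_{v\in A(\omega)}\left|a_v^\top z_{\omega'}-\mathbf 1\{v\in L(\omega')\}\right|\le\frac18\qquad\text{for all leaves }\omega,\omega'.
\end{equation}

Place $M$ copies of this construction in disjoint coordinate blocks of $\reals^N$. Let $\K$ be the convex hull of the points $\pm z_\omega$ of all copies, together with the Euclidean ball of radius $1/(Mn)$ about the origin.

\emph{The adversary.} The adversary visits the copies in order and walks from the root to a leaf in each. In a round spent at node $v$, it acts as follows.
\begin{itemize}
\item If $a_v^\top x_t\ge1/2$, it sends $g_t=2a_v$ and moves to the right child.
\item Otherwise, it sends $g_t=-a_v/n^2$. After $n^2$ such rounds at $v$, it moves to the left child.
\end{itemize}
If the walk in a copy ends at $\omega$, the comparator equals $z_\omega$ throughout the rounds of that copy. It switches at most $M-1\le P$ times.

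\emph{The regret.} Fix a copy, with final leaf $\omega$. The learner's total loss is at least $-1/2$ at a left turn, and at least $1-1/2$ at a right turn. The subgradients sent at $v$ sum to $c_va_v$, where $|c_v|\le2$, and $c_v=-1$ at left turns. By \eqref{eq:tree} with $\omega'=\omega$, the comparator's loss is at most $-|L(\omega)|+1/4$. The regret in this copy is therefore at least $n/2-1/4\ge n/4$. In total,
\[
R_T(u)\ge Mn/4 .
\]

\emph{The minimax value.} We have $\Sigma_T=FF^\top$, where $F$ has one column $\phi_va_v$ for each of the $Mn$ visited nodes. Here $\phi_v=1/n$ at left turns, and $\phi_v\le\sqrt5$ at right turns.

Consider a point $z_{\omega'}$ of a copy whose walk ended at $\omega$. It is orthogonal to the columns from the other copies. At most one right turn of $\omega$ belongs to $L(\omega')$, namely the node where the two paths separate. Hence \eqref{eq:tree} gives
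\[
\|F^\top z_{\omega'}\|_1\le n\cdot\frac1n+\sqrt5+\frac{\sqrt5}8\le4 .
\]
Every column of $F$ has Euclidean norm at most $4$, so the same bound holds on the small ball. By convexity, it holds on all of $\K$. Scaling the subgradients scales $V$ by the same factor, so Lemma \ref{lem:l1}, applied to $F/4$, gives
\[
V(\Sigma_T,P)\le40M\log(1+n).
\]
This value is positive by \eqref{eq:lower}. Comparing it with $R_T(u)\ge Mn/4$ proves the theorem.

\end{document}
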